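# The Partition Limit of Distributed Learning with Random Features in the Non-attainable Case

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a general input distribution, distributed kernel ridge regression is known to keep the optimal rate with up to $N^{(2r+\gamma-1)/(2r+\gamma)}$ partitions. This guarantee is empty for hard problems, where $2r+\gamma<1$. We determine the true limit in the non-attainable case $0<r<1/2$ for each individual kernel, up to logarithmic factors. It is a ratio of two distribution-free effective dimensions. For spline and Matérn kernels on a bounded domain it equals $N^{2r\gamma/(2r+\gamma)}$, which is polynomially larger than the known bound and grows for every $r>0$. Distributed ridge regression with random features reaches this limit if its final prediction is clipped. Conversely, no averaging scheme exceeds it, whatever algorithm the machines run. The same bounds determine how much unlabeled data is needed to use more partitions.

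## 1 Introduction

Kernel ridge regression (KRR) is accurate but expensive on large samples. Divide-and-conquer lowers the cost by averaging estimators trained on $m$ disjoint subsets [2]. Random features lower it by replacing the kernel with a linear model of dimension $M$ [3]. In their combination, DKRR-RF, each machine sends only a weight vector.

Under regularity $r$ and capacity $\gamma$, the benchmark rate from $N$ labels is $N^{-2r/(2r+\gamma)}$ [4, 5]. Lin and Cevher [6] showed that averaging preserves it for $m$ up to about $N^{(2r+\gamma-1)/(2r+\gamma)}$; see also [7]. Li, Liu and Wang [1] obtained this count for DKRR-RF, including non-attainable targets with $2r+\gamma\ge1$. They also stated the larger count $N^{(2r+2\gamma-1)/(2r+\gamma)}$, using unlabeled data and a compatibility condition on the features.

Other results enter the hard region $2r+\gamma<1$ by restricting the input distribution [9, 10, 12], by supplying many unlabeled inputs [8], or by keeping all data on one machine [11]. The lower bounds on averaging in [13, 14] concern local KRR under regular designs. *These results do not determine how many partitions a given kernel tolerates when the target is non-attainable and the input distribution is arbitrary.*

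We answer this question with matching upper and lower bounds. The starting point is that the standard moment assumption makes the target bounded. Inputs that a machine cannot predict are therefore harmless if their total probability is small, and the kernel limits how large that probability can be. All proofs are in the appendix.

### 1.1 Our Contributions

- **On the algorithmic front: more partitions.** For spline and Matérn kernels, clipping the output of DKRR-RF raises the admissible number of partitions to $N^{2r\gamma/(2r+\gamma)}/\log N$. This holds for all $r\in(0,1/2)$ and all input distributions, without unlabeled data. The number of features is that of [1], up to a logarithm.
- **On the theoretical front: a lower bound for every kernel and every local algorithm.** We determine the minimax risk of averaging, up to logarithmic factors. The local estimators may be nonlinear, debiased or heavy-tailed.
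- **Consequences for the bounds of [1].** The first partition count of [1] is the best possible for its unclipped estimator. The second fails as stated, already for the cubic spline kernel.
- **Technical challenges.** The upper bound compares covariances on a reweighted input distribution and transfers the comparison to random features. The lower bound uses characteristic functions, because arbitrary local estimators need not have a mean.

## 2 Distributed Learning with Random Features

Let $\rho$ be a distribution on $\mathcal X\times\mathbb R$, where $\mathcal X\subseteq\mathbb R^d$. It has marginal $\rho_X$ and regression function $f_\rho$. The excess risk of $f$ is $\|f-f_\rho\|_\rho^2$, the squared norm in $L^2(\rho_X)$. The kernel
$$K(x,x')=\int\psi(x,\omega)\psi(x',\omega)\,d\pi(\omega)$$
has reproducing kernel Hilbert space $\mathcal H$ and integral operator $L$ on $L^2(\rho_X)$.

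### 2.1 Distributed KRR with Random Features (DKRR-RF)

Each of $m$ machines holds $n^*$ inputs, of which $n$ are labeled. All observations are independent, and $N=mn$. The supervised case is $n^*=n$.

The machines share features $\omega_1,\dots,\omega_M$, drawn i.i.d. from $\pi$ independently of the data. With $\phi(x)=M^{-1/2}(\psi(x,\omega_i))_{i\le M}$, machine $j$ computes
$$\widehat C_j=\frac1{n^*}\sum_{i=1}^{n^*}\phi(x_{ji})\phi(x_{ji})^\top,\qquad \widehat b_j=\frac1n\sum_{i=1}^ny_{ji}\phi(x_{ji}),\qquad \widehat w_j=(\widehat C_j+\lambda)^{-1}\widehat b_j .$$
The global estimator is $\widehat f=\langle\widehat w,\phi\rangle$, where $\widehat w=\frac1m\sum_j\widehat w_j$. This is the estimator of [1]. As in [8], it amounts to rescaling the observed labels by $n^*/n$ and labeling the remaining inputs zero.

We write $[f]_\sigma=\max\{-\sigma,\min\{f,\sigma\}\}$ for clipping at level $\sigma$.

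### 2.2 Averaging Schemes

**Definition 1.** An *averaging scheme* draws a shared seed, independent of the data, whose law does not depend on $\rho$. From the seed and its own data, machine $j$ computes a function $h_j:\mathcal X\to\mathbb R$ by any measurable rule. The output is $[\sum_jh_j]_\sigma$.

This covers averages with preassigned weights of spectral algorithms, stochastic gradient methods and bias-corrected estimators, with shared or independent features. When $|f_\rho|\le\sigma$, clipping cannot increase the risk. Lower bounds for averaging schemes therefore apply to unclipped averages too.

## 3 Theoretical Assessment

### 3.1 Assumptions

**Assumption 1 (Bounded features).** The function $\psi$ is continuous and $|\psi|\le\kappa$, where $\kappa\ge1$.

**Assumption 2 (Moment assumption).** Almost surely, $\mathbb E[y^2\mid x]\le\sigma^2$.

**Assumption 3 (Regularity assumption).** For some $0<r<1/2$, we have $f_\rho=L^rg$ with $\|g\|_\rho\le R$.

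Assumption 2 is weaker than the moment assumption of [1], and it implies $|f_\rho|\le\sigma$. Our lower bounds use bounded labels, so they hold under either assumption.

Throughout, Assumption 1 holds and $\mathcal H$ is infinite-dimensional. Let $\mathcal P_r$ be the set of all $\rho$ satisfying Assumptions 2 and 3. It places no restriction on $\rho_X$. Constants hidden in $\lesssim$ and $\asymp$ depend only on $(\psi,\pi)$ and the parameters of the class.

**Definition 2 (Effective dimensions).** For a finite measure $\nu$, let $C_\nu=\int K_x\otimes K_x\,d\nu(x)$, where $K_x=K(x,\cdot)$. Put $\mathcal N_\nu(t)=\operatorname{Tr}\,C_\nu(C_\nu+t)^{-1}$ and
$$\mathcal N(t)=\mathcal N_{\rho_X}(t),\qquad \overline{\mathcal N}(t)=\sup_{\nu(\mathcal X)=1}\mathcal N_\nu(t),\qquad \mathcal N_\infty(t)=\sup_\omega\|(L+t)^{-1/2}\psi(\cdot,\omega)\|_\rho^2 .$$

All three are at most $\kappa^2/t$. The capacity and compatibility assumptions of [1] read $\mathcal N(t)\le Q^2t^{-\gamma}$ and $\mathcal N_\infty(t)\le Ft^{-\alpha}$. The distribution-free quantity $\overline{\mathcal N}$ depends only on the kernel and its domain. It is a close relative of the maximal information gain [21].

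### 3.2 More Partitions with a Clipped Average

**Theorem 1.** Let $\rho\in\mathcal P_r$ and $0<\lambda\le1$. Suppose that
$$M\ge20\big(1+\mathcal N_\infty(\lambda)\big)\log\frac{em}\lambda,\qquad n^*\ge720\Big(1+\lambda^{-2r}\,\overline{\mathcal N}(\lambda^{1-2r})\Big)\log\frac{em}\lambda .$$
Then, with a constant depending only on $\kappa,\sigma,R$,
$$\mathbb E\|[\widehat f]_\sigma-f_\rho\|_\rho^2\lesssim\lambda^{2r}+\frac{\mathcal N(\lambda)}N .$$

The trivial estimate $\overline{\mathcal N}(t)\le\kappa^2/t$ recovers the familiar requirement $n^*\gtrsim1/\lambda$, up to the logarithm. Any polynomial improvement of that estimate lowers the requirement polynomially. There is no separate condition on $n$, so one label per machine suffices when $n^*$ is large enough.

### 3.3 A Lower Bound for All Averaging Schemes

Define $\varepsilon_N$ and $\delta_{n^*}$ as the unique positive solutions of
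$$N\varepsilon=\overline{\mathcal N}\big(\varepsilon^{1/(2r)}\big),\qquad n^*\delta=\overline{\mathcal N}\big(\delta^{1/(2r)-1}\big).$$
Let $\mathfrak R$ be the infimum, over averaging schemes, of the worst expected excess risk on $\mathcal P_r$.

**Theorem 2.** For all $m$, all $n^*\ge n$ and all sufficiently large $N$,
$$\varepsilon_N+\frac{\delta_{n^*}}{\log^4(em)}\;\lesssim\;\mathfrak R\;\lesssim\;\varepsilon_N+\delta_{n^*}\log N .$$
Clipped DKRR-RF attains the upper bound. The term $\varepsilon_N$ is also a lower bound for estimators that see all the data.

The second term is the cost of partitioning. It is present even when the labels are noiseless, and adding machines reduces it at most logarithmically.

**Corollary 1 (Partition limit of a kernel).** Put $\lambda=\varepsilon_N^{1/(2r)}$ and $n_c=\lambda^{-2r}\overline{\mathcal N}(\lambda^{1-2r})$. For $\mathfrak R=O(\varepsilon_N)$,

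- $n^*\ge Cn_c\log N$ is sufficient, with $C$ a large constant;
- $n^*\gtrsim n_c/\log^{2/r}(em)$ is necessary.

Without unlabeled data, the largest admissible number of partitions is thus, up to logarithmic factors,
$$m_{\max}=\frac{\overline{\mathcal N}(\lambda)}{\overline{\mathcal N}(\lambda^{1-2r})}.$$

The input distribution may have smaller capacity than the kernel allows. Let $\mathcal P_{r,\gamma}$ consist of those $\rho\in\mathcal P_r$ with $\mathcal N(t)\le Q^2t^{-\gamma}$ for all $t>0$.

**Corollary 2 (Polynomial capacity).** Suppose that $\overline{\mathcal N}(t)\asymp t^{-\beta}$ on $(0,1]$, where $0<\beta\le1$. Let $\beta(1-2r)\le\gamma\le\beta$, and let $Q$ be a sufficiently large constant. The two conditions of Corollary 1 are then sufficient and necessary for the rate $N^{-2r/(2r+\gamma)}$ on $\mathcal P_{r,\gamma}$, with
$$n_c=N^{\frac{2r+\beta(1-2r)}{2r+\gamma}},\qquad m_{\max}=N^{\frac{\gamma-\beta(1-2r)}{2r+\gamma}} .$$

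**Remark 1.** The count $N^{(2r+\gamma-1)/(2r+\gamma)}$ and the boundary $2r+\gamma=1$ are the extreme case $\beta=1$. When $\beta=\gamma$, the limit is $N^{2r\gamma/(2r+\gamma)}$. Its exponent is larger by $(1-2r)(1-\gamma)/(2r+\gamma)$ and is always positive. To use $m>m_{\max}$ partitions, about $mn_c$ inputs in total are necessary and sufficient.

### 3.4 The Role of Clipping

On $[0,1]$, let $\Lambda_q(x)=1+2\sum_{k\ge1}k^{-q}\cos(2\pi kx)$. The *spline model of order $q>2$* has $K(x,x')=\Lambda_q(x-x')$ and $\psi(x,\omega)=\Lambda_{q/2}(x-\omega)$, with $\omega$ uniform. This is the family used in the simulations of [1].

**Proposition 1.** Consider the spline model with $q>3$. For all sufficiently large $n^*$, there is a $\rho\in\mathcal P_r$ supported on three points with the following property. For all $m$, $n$ and $\lambda>0$, and all $M$ above a constant,
$$\mathbb E\|\widehat f-f_\rho\|_\rho^2\gtrsim(n^*)^{-2r}.$$

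The unclipped estimator therefore needs $n^*\gtrsim N^{1/(2r+\gamma)}$. In the supervised case this is exactly the partition count of [1, Theorem 2]. A finer analysis of the unclipped estimator cannot yield Theorem 1.

## 4 Compared with Related Work

### 4.1 Applicable Area from $2r+\gamma\ge1$ to All $r\in(0,1/2)$

The table takes $\beta=\gamma$, allows every input distribution, and omits logarithms.

| Result | Inputs per machine | Partitions without unlabeled data |
|---|---|---|
| [8], sufficient | $N^{(1+\gamma)/(2r+\gamma)}$ | no guarantee |
| [6] and [1, Theorem 2], sufficient | $N^{1/(2r+\gamma)}$ | $N^{(2r+\gamma-1)/(2r+\gamma)}$ |
| Corollary 2, sufficient and necessary | $N^{1-2r\gamma/(2r+\gamma)}$ | $N^{2r\gamma/(2r+\gamma)}$ |

Embedding conditions [9] reduce the required sample size for regular designs, and Wang [10] recently combined them with random features on a single machine. They cannot help uniformly in $\rho_X$, because an isolated atom of mass $\lambda$ can have leverage of order $1/\lambda$. Wang's argument and our Lemma 2 both remove a feature-dependent exceptional set. We control the covariance carried by that set rather than its probability.

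Clipping is a known remedy for hard problems on a single machine [11, 12]. Here it is applied only after averaging, so all local estimators must be accurate on a common set. We construct this set by the leverage-reducing reweighting of Cohen et al. [15]. The new step bounds the mass $P$ of its complement through $\overline{\mathcal N}(\lambda/P)$, which produces the scale $\lambda^{1-2r}$.

### 4.2 Lower Bounds from Local KRR to Arbitrary Local Algorithms

The bounds of [13, 14] leave open whether a different local algorithm could tolerate more partitions. In our setting, Theorem 2 rules this out up to logarithmic factors.

Its proof borrows restricted invertibility [16], Taylor approximation of the logarithm of a zero-free function [18], and the grid form of Markov's polynomial inequality used in [17]. The difficulty caused by light atoms is analogous to that in estimating unseen species [19]. Proposition 1 adapts the familiar device of a rare point with high leverage; see [20].

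### 4.3 Compatibility and Unlabeled Data

Theorem 4 of [1] allows $m\asymp N^{(2r+2\gamma-1)/(2r+\gamma)}$ and requires no unlabeled data when $\alpha+\gamma<1$. Section 5 shows that the spline model with $q=4$ has $\beta=\gamma=1/4$ and $\alpha=1/3$, uniformly in $\rho_X$. At $r=2/5$, that theorem allows $N^{6/21}$ partitions, whereas Corollary 2 allows only $N^{4/21+o(1)}$.

The difference between probability and expectation does not explain the conflict. Take failure probability $1/N$ in the detailed version, [1, Theorem 6], and clip the output. This would give the optimal expected risk up to a factor $\log^2N$, contradicting Theorem 2.

The proof of [1, Lemma 9] bounds the leverage of an *input* by $\mathcal N_\infty$, which is a supremum over *features*. This is harmless for $\alpha=1$, since $\kappa^2/\lambda$ bounds both, but it is invalid in general. In Theorem 1, $\mathcal N_\infty$ governs only $M$, while $\overline{\mathcal N}$ governs $n^*$.

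## 5 Examples

We evaluate the bounds analytically, including for the kernel families tested in [1].

### 5.1 Spline and Matérn Kernels

In the spline model, $\nu\mapsto\mathcal N_\nu(t)$ is concave and invariant under rotations of the circle. The uniform distribution therefore maximizes it, and $\beta=1/q$.

To bound $\mathcal N_\infty$, truncate the Fourier series of $\psi(\cdot,\omega)$ at frequency $J$. The truncation has squared $\mathcal H$-norm $2J+1$ and uniform error $O(J^{1-q/2})$. By (2) below, $\lambda\mathcal N_\infty(\lambda)\lesssim J^{2-q}+\lambda J$. Hence $\alpha=1/(q-1)$ is valid for every $\rho_X$.

For example, take $q=4$ and $r=1/4$, so that $2r+\gamma=3/4$. Clipped DKRR-RF attains the optimal rate $N^{-2/3}$ with order $N^{1/6}/\log N$ partitions and order $N^{4/9}\log N$ features. Without clipping, its worst-case risk is at least of order $N^{-1/2}$, even on one machine.

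For a Matérn kernel with $\mathcal H=H^s([0,1]^d)$, we have $\beta=d/(2s)$. The upper estimate follows by extending to a larger torus and using the same symmetry argument. The lower estimate follows from the eigenvalues $\asymp i^{-2s/d}$ under Lebesgue measure.

### 5.2 Gaussian Kernels

On a cube, Taylor expansion splits the Gaussian kernel into a kernel of rank $O(\log^d(e/t))$ and a kernel with diagonal at most $t$. Thus $\overline{\mathcal N}(t)\lesssim\log^d(e/t)$, and $\varepsilon_N$ is nearly parametric. By Corollary 1, supervised averaging can preserve this rate with at most polylogarithmically many partitions.

On all of $\mathbb R^d$, widely separated points give $\overline{\mathcal N}(t)=1/t$. There the count of [1, Theorem 2] is sharp for all averaging schemes, up to logarithmic factors.

## 6 Conclusion

In the non-attainable case, the optimal rate is governed by a kernel's capacity at scale $\lambda$, and the required local sample size by its capacity at scale $\lambda^{1-2r}$. The ratio of these capacities is the partition limit. Clipped DKRR-RF attains it, and no local algorithm improves it by more than logarithmic factors.

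We have not determined the exact logarithms. Our lower bound is a worst-case statement whose hard distribution depends on the sample sizes. It does not cover general nonlinear aggregation or several rounds of communication.

## A Proofs

### A.1 Properties of the Linear Operators

Write $\|\cdot\|_\nu$ and $L_\nu$ for the norm and integral operator of $L^2(\nu)$. Put $\psi_\omega=\psi(\cdot,\omega)$ and $\psi_v=\langle v,\phi\rangle$ for $v\in\mathbb R^M$. On $L^2(\rho_X)$, let $L_M=\frac1M\sum_i\psi_{\omega_i}\otimes\psi_{\omega_i}$.

The map $A\mapsto\operatorname{Tr}A(A+t)^{-1}$ is monotone, concave and subadditive on positive trace-class operators. The function $\overline{\mathcal N}(t)$ is nonincreasing and $t\overline{\mathcal N}(t)$ is nondecreasing, so $\overline{\mathcal N}$ is continuous. Normalizing a measure gives
$$\mathcal N_\nu(t)\le\overline{\mathcal N}(t/P)\qquad\text{whenever }\nu(\mathcal X)\le P.\tag{1}$$

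The ridge objective satisfies
$$\min_{g\in\mathcal H}\big\{\|f-g\|_\nu^2+\lambda\|g\|_{\mathcal H}^2\big\}=\lambda\|(L_\nu+\lambda)^{-1/2}f\|_\nu^2.\tag{2}$$
The minimizer is linear in $f$, and the minimum is monotone in $\nu$.

Every $f\in\mathcal H$ satisfies $\|L^{-1/2}f\|_\rho\le\|f\|_{\mathcal H}$. Hölder's inequality in the eigenbasis of $L$ then gives
$$\|L^{-r}f\|_\rho\le\|f\|_\rho^{1-2r}\|f\|_{\mathcal H}^{2r}.\tag{3}$$

### A.2 Error Decomposition

Set $T=2\big(1+\lambda^{-2r}\overline{\mathcal N}(\lambda^{1-2r})\big)$.

**Lemma 1.** There is a measurable $\tau:\mathcal X\to(0,1]$ with the following property. For $d\nu=\tau\,d\rho_X$ and $\ell(x)=\langle K_x,(C_\nu+\lambda)^{-1}K_x\rangle$,
$$\tau\ell\le T\quad\text{everywhere},\qquad\rho_X(\tau<1)\le\lambda^{2r}.$$

*Proof.* Let $\ell_\tau$ denote the leverage associated with a weight $\tau$. The map $\tau\mapsto\min\{1,T/\ell_\tau\}$ preserves order. Its iterates, started at $1$, therefore decrease, and they stay above $\min\{1,T\lambda/\kappa^2\}$. Their covariance operators converge in norm by dominated convergence. Hence the limit satisfies $\tau=\min\{1,T/\ell\}$.

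Let $B=\{\tau<1\}$ and $P=\rho_X(B)$, and suppose that $P>\lambda^{2r}$. Since $\tau\ell=T$ on $B$, inequality (1) gives
$$TP=\int_B\ell\,d\nu=\operatorname{Tr}\,(C_\nu+\lambda)^{-1}C_{\nu|_B}\le\mathcal N_{\nu|_B}(\lambda)\le\overline{\mathcal N}(\lambda/P).$$
Because $t\overline{\mathcal N}(t)$ is nondecreasing, the right side is at most $P\lambda^{-2r}\overline{\mathcal N}(\lambda^{1-2r})<TP$. This is a contradiction. ∎

The measure $\nu$ is deterministic and is used only in the analysis. Let $\widetilde w_j$ minimize the noise-free local objective
$$\mathcal J_j(v)=\frac1{n^*}\sum_{i\le n^*}\big(\psi_v(x_{ji})-f_\rho(x_{ji})\big)^2+\lambda|v|^2,$$
and put $\widetilde w=\frac1m\sum_j\widetilde w_j$. Let $u$ minimize the population objective $\mathcal J(v)=\|\psi_v-f_\rho\|_\rho^2+\lambda|v|^2$.

The measures $\nu$ and $\rho_X$ agree outside $B$, and the clipped error is at most $2\sigma$ on $B$. Therefore
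$$\|[\widehat f]_\sigma-f_\rho\|_\rho^2\le4\sigma^2\lambda^{2r}+3\|\psi_{\widehat w-\widetilde w}\|_\nu^2+3\|\psi_{\widetilde w-u}\|_\nu^2+3\|\psi_u-f_\rho\|_\rho^2 .\tag{4}$$
The last three terms are the sample variance, the empirical error and the approximation error.

### A.3 Estimates for the Covariance Operators

**Lemma 2.** Under the conditions of Theorem 1, there is an event $E$, determined by the features and inputs, with $\mathbb P(E^c)\lesssim\kappa^2\lambda$. On $E$, we have $L_M+\lambda\succeq\frac12(L+\lambda)$ and
$$\|\psi_v\|_\nu^2\le30\,v^\top(\widehat C_j+\lambda)v\qquad\text{for all }v\in\mathbb R^M\text{ and }j\le m.\tag{5}$$

*Proof.* We apply Proposition 2 of Section A.6 a total of $m+2$ times. Each application fails with probability at most $8(1+\kappa^2/\lambda)(\lambda/(em))^2$, which gives the stated bound on $\mathbb P(E^c)$.

**Step 1: split the features.** Since $\psi_\omega\otimes\psi_\omega\preceq\mathcal N_\infty(\lambda)(L+\lambda)$, the first application yields
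$$\tfrac12(L+\lambda)\preceq L_M+\lambda\preceq\tfrac32(L+\lambda).\tag{6}$$

Let $g_\omega\in\mathcal H$ be the minimizer in (2) for $f=\psi_\omega$, and put $e_\omega=\psi_\omega-g_\omega$. Define $g_v=M^{-1/2}\sum_iv_ig_{\omega_i}$ and $e_v=\psi_v-g_v$. Using $\nu\le\rho_X$, (2) and (6), we obtain
$$\|e_\omega\|_\nu^2\le\lambda\mathcal N_\infty(\lambda),\qquad \|e_v\|_\nu^2+\lambda\|g_v\|_{\mathcal H}^2\le\lambda\|(L+\lambda)^{-1/2}\psi_v\|_\rho^2\le\tfrac32\lambda|v|^2.\tag{7}$$

With $a_x=(C_\nu+\lambda)^{-1}K_x$, we have $g_\omega(x)=\int a_x(z)\psi(z,\omega)\,d\nu(z)$. The integral representation of $K$ then gives
$$\mathbb E_\omega e_\omega(x)^2=\|K_x-C_\nu a_x\|_{\mathcal H}^2=\lambda^2\|a_x\|_{\mathcal H}^2\le\lambda\ell(x).\tag{8}$$

**Step 2: remove inputs with large residuals.** Define
$$\vartheta_\omega(x)=\frac{\tau(x)e_\omega(x)^2}{\lambda T},\qquad A_\omega=\int\vartheta_\omega(x)\,K_x\otimes K_x\,d\nu(x).$$
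By (8) and Lemma 1, $\mathbb E_\omega\vartheta_\omega\le1$, so $\mathbb EA_\omega\preceq C_\nu$. By (7),
$$\operatorname{Tr}\,(C_\nu+\lambda)^{-1}A_\omega=\int\frac{\tau\ell}T\,\frac{e_\omega^2}\lambda\,d\nu\le\mathcal N_\infty(\lambda).$$
Thus $A_\omega\preceq\mathcal N_\infty(\lambda)(C_\nu+\lambda)$, and the second application gives $\frac1M\sum_iA_{\omega_i}\preceq\frac32(C_\nu+\lambda)$.

Let $G=\{x:\frac1M\sum_i\vartheta_{\omega_i}(x)\le3\}$ and $\nu'=\nu|_G$. The last bound implies $C_\nu-C_{\nu'}\preceq\frac12(C_\nu+\lambda)$, and hence $C_\nu+\lambda\preceq2(C_{\nu'}+\lambda)$.

Put $\mathcal Q(v)=\|\psi_v\|_{\nu'}^2+\lambda|v|^2$. Using (7) again,
$$\|g_v\|_\nu^2+\lambda\|g_v\|_{\mathcal H}^2\le4\|\psi_v\|_{\nu'}^2+4\|e_v\|_\nu^2+2\lambda\|g_v\|_{\mathcal H}^2\le6\mathcal Q(v).$$
It follows that $\|\psi_v\|_\nu^2\le2\|g_v\|_\nu^2+2\|e_v\|_\nu^2\le15\mathcal Q(v)$. For $x\in G$, Cauchy–Schwarz applied to $g_v(x)$ and to $e_v(x)$ gives
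$$\tau(x)\psi_v(x)^2\le12\,\tau(x)\ell(x)\mathcal Q(v)+6\lambda T|v|^2\le18T\mathcal Q(v).\tag{9}$$

**Step 3: sample the inputs.** Condition on the features. On machine $j$, apply Proposition 2 to the matrices $\tau(x)\mathbf 1_G(x)\phi(x)\phi(x)^\top$, with $\bar A$ equal to their mean. By (9), we may take $H=18T$. Since $\tau\mathbf 1_G\le1$,
$$v^\top(\widehat C_j+\lambda)v\ge\tfrac12\mathcal Q(v)\ge\tfrac1{30}\|\psi_v\|_\nu^2 .\qquad∎$$

### A.4 Estimates for the Lower Bound

**Lemma 3.** Let $k$ be an integer with $1\le k\le\overline{\mathcal N}(t)/8$. There are $k$ distinct points on which any values in $[-1,1]$ are interpolated by some $f\in\mathcal H$ with $\|f\|_{\mathcal H}^2\le1/t$.

*Proof.* By the law of large numbers for covariance operators, some empirical measure $\mu=\frac1p\sum_{i\le p}\delta_{x_i}$ has $\mathcal N_\mu(t)\ge4k$. Let $A$ have columns $p^{-1/2}(C_\mu+t)^{-1/2}K_{x_i}$. Then $\|A\|\le1$ and $\|A\|_F^2\ge4k$.

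Proposition 3 of Section A.6 supplies a set $S$ of $k$ indices such that, for all $c\in\mathbb R^S$,
$$\frac1{pt}\Big\|\sum_{i\in S}c_iK_{x_i}\Big\|_{\mathcal H}^2\ge\|A_Sc\|^2\ge\frac kp|c|^2 .$$
The kernel matrix $\mathbf K$ of these points thus satisfies $\mathbf K\succeq ktI$. The minimum-norm interpolant of $\mathbf y\in[-1,1]^k$ has squared norm $\mathbf y^\top\mathbf K^{-1}\mathbf y\le1/t$. ∎

The next lemma says that a sum of local outputs cannot recover the label of a light atom whose mass is unknown. Set
$$a=\frac1{50n^*},\qquad J=1+\lceil\log_4m\rceil,\qquad D=5J^2,\qquad\Theta=\Big\{\frac1D,\frac2D,\dots,1\Big\}.$$

**Lemma 4.** Let $m$ machines hold $n^*$ observations each, all independent. Suppose that every observation has a law of the form $P_0+a\theta\Delta_s$, with parameters $\theta\in[0,1]$ and $s\in\{\pm1\}$. Here $P_0$ is a probability measure not depending on $(\theta,s)$, and $\Delta_s$ is a difference of two probability measures. Both may vary between observations.

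Let $Z=\sum_jZ_j$, where $Z_j$ is a real function of the observations of machine $j$. Then, for some $(\theta,s)\in\Theta\times\{\pm1\}$,
$$\mathbb E_{\theta,s}\min\{|Z-s|,1\}>1/20 .$$

*Proof.* Suppose not. For $\zeta\in[0,1]$, let $\varphi_j^s(\theta,\zeta)=\mathbb E_{\theta,s}e^{\mathrm i\zeta Z_j}$. Independence and the bound $|e^{\mathrm i\zeta Z}-e^{\mathrm i\zeta s}|\le2\min\{|Z-s|,1\}$ give
$$\prod_j\varphi_j^s(\theta,\zeta)=e^{\mathrm i\zeta s}\big(1+\xi_s(\theta,\zeta)\big),\qquad|\xi_s|\le\tfrac1{10}\quad\text{for }\theta\in\Theta.\tag{10}$$

Each $\varphi_j^s$ is a polynomial in $\theta$, and its value $\varphi_j^0(\zeta)$ at $\theta=0$ does not depend on $s$. Expanding the product measure shows that, for complex $\theta$,
$$|\varphi_j^s(\theta,\zeta)-\varphi_j^0(\zeta)|\le(1+2a|\theta|)^{n^*}-1\le e^{|\theta|/25}-1.\tag{11}$$

Every factor in (10) has modulus at most one, so $|\varphi_j^s(1,\zeta)|\ge0.9$. By (11), $|\varphi_j^0|\ge0.85$. A second use of (11) gives $|\varphi_j^s/\varphi_j^0-1|\le1/4$ for $|\theta|\le4$. Using principal logarithms, we may therefore define
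$$\Phi(\theta,\zeta)=\sum_j\Big(\operatorname{Log}\frac{\varphi_j^{+}(\theta,\zeta)}{\varphi_j^0(\zeta)}-\operatorname{Log}\frac{\varphi_j^{-}(\theta,\zeta)}{\varphi_j^0(\zeta)}\Big).$$
This function is analytic in $\theta$ and bounded by $m$ on $|\theta|\le4$. It is continuous in $\zeta$, and it vanishes if $\theta=0$ or $\zeta=0$.

Fix $\theta\in\Theta$. By (10), the function
$$\zeta\mapsto\Phi-2\mathrm i\zeta-\operatorname{Log}(1+\xi_+)+\operatorname{Log}(1+\xi_-)$$
takes values in $2\pi\mathrm i\mathbb Z$. It is continuous and vanishes at zero, so it vanishes identically. Hence $|\Phi(\theta,1)-2\mathrm i|\le2/9$.

By Cauchy's estimates, the Taylor polynomial of $\Phi(\cdot,1)$ of degree $J$ has error at most $m4^{-J}/3\le1/4$ on $[0,1]$. Its imaginary part is a real polynomial $p$ with $p(0)=0$ and $3/2\le p\le5/2$ on $\Theta$.

Markov's polynomial inequality on $[0,1]$ states that $\|p'\|_\infty\le2J^2\|p\|_\infty$. Every point of $[0,1]$ lies within $1/(2D)$ of $\Theta\cup\{0\}$. Thus $\|p\|_\infty\le5/2+\|p\|_\infty/5$, and so $\|p\|_\infty\le25/8$. But then
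$$p(1/D)\le\frac{2J^2}D\cdot\frac{25}8=\frac54<\frac32,$$
a contradiction. ∎

### A.5 Proofs of Main Results

**Proof of Theorem 1.** The event $E^c$ contributes at most $4\sigma^2\mathbb P(E^c)\lesssim\lambda^{2r}$. We bound the three remaining terms of (4) on $E$.

*Approximation error.* When (6) holds,
$$\mathcal J(u)=\lambda\langle f_\rho,(L_M+\lambda)^{-1}f_\rho\rangle\le2\lambda\|(L+\lambda)^{-1/2}L^rg\|_\rho^2\le2R^2\lambda^{2r}.$$

*Empirical error.* Since $\mathcal J_j$ is quadratic and nonnegative,
$$(u-\widetilde w_j)^\top(\widehat C_j+\lambda)(u-\widetilde w_j)=\mathcal J_j(u)-\mathcal J_j(\widetilde w_j)\le\mathcal J_j(u).$$
Given the features, $\mathcal J_j(u)$ has mean $\mathcal J(u)$. Convexity and (5) yield $\mathbb E\,\mathbf 1_E\|\psi_{\widetilde w-u}\|_\nu^2\le60R^2\lambda^{2r}$.

*Sample variance.* The law of the estimator is unchanged if each machine labels a uniformly random $n$-subset of its inputs. Adopt this description and condition on the features and all inputs. The vectors $\widehat w_j$ are then independent, with means $\widetilde w_j$.

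Fix $v$ and put $X_i=y_{ji}\psi_v(x_{ji})$. The law of total variance and the variance bound for sampling without replacement give
$$\operatorname{Var}\langle v,\widehat b_j\rangle\le\frac1{nn^*}\sum_{i\le n^*}\big(\operatorname{Var}X_i+(\mathbb EX_i)^2\big)\le\frac{\sigma^2}nv^\top\widehat C_jv .$$
Together with (5), this yields
$$\mathbb E\,\mathbf 1_E\|\psi_{\widehat w-\widetilde w}\|_\nu^2\le\frac{30\sigma^2}N\,\mathbb E\operatorname{Tr}\,\widehat C_1(\widehat C_1+\lambda)^{-1}\le\frac{30\sigma^2\mathcal N(\lambda)}N .$$
The last step uses concavity, first over the inputs and then over the features. ∎

**Proof of Theorem 2.** *Upper bound.* Choose $\lambda^{2r}=\varepsilon_N+C\delta_{n^*}\log N$. If $\lambda>1$, clipping alone gives the claim. Otherwise, monotonicity gives $\mathcal N(\lambda)/N\le\varepsilon_N$ and
$$\overline{\mathcal N}(1)\le\lambda^{-2r}\overline{\mathcal N}(\lambda^{1-2r})\le\lambda^{-2r}n^*\delta_{n^*}\le\frac{n^*}{C\log N}.$$
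Also $\varepsilon_N\ge\overline{\mathcal N}(1)/N$, so $\log(em/\lambda)\lesssim\log N$. Theorem 1 applies for large $C$, with $M=\lceil20(1+\kappa^2/\lambda)\log(em/\lambda)\rceil$.

For the lower bounds, note that $\overline{\mathcal N}(t)\to\infty$ as $t\to0$. Hence $\varepsilon_N$ and $\delta_{n^*}$ tend to zero, while $N\varepsilon_N$ and $n^*\delta_{n^*}$ tend to infinity. A scheme can ignore unlabeled inputs, so we may assume that $n^*$ exceeds any fixed constant.

*The term $\varepsilon_N$.* Apply Lemma 3 with $t=\varepsilon_N^{1/(2r)}$ and $k=\lfloor N\varepsilon_N/8\rfloor$. Let $\rho_X$ be uniform on the resulting points. At the $i$-th point, let $y\in\{\pm\sigma\}$ have mean $cs_i\sqrt{\varepsilon_N}$, where $s_i=\pm1$. By (3), $\|L^{-r}f_\rho\|_\rho^2\le c^2\varepsilon_Nt^{-2r}=c^2$.

Flipping one sign gives Kullback–Leibler divergence $O(c^2N\varepsilon_N/k)=O(c^2)$ between the laws of the full data. For small $c$, Assouad's lemma bounds the risk of every estimator below by a constant multiple of $\varepsilon_N$.

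*The term $\delta_{n^*}$.* Write $\delta=\delta_{n^*}$ and $t=\delta^{1/(2r)-1}$. Lemma 3 supplies points $z_0,\dots,z_k$ with $k+1=\lfloor n^*\delta/8\rfloor$. Thus $\delta\lesssim ka\le\delta\le1$. Put $b=\min\{R,\sigma/2\}$.

For $i\ge1$, give $z_i$ mass $a\theta_i$ and the noiseless label $bs_i$, where $(\theta_i,s_i)\in\Theta\times\{\pm1\}$. Give $z_0$ the remaining mass and the label zero. By (3),
$$\|L^{-r}f_\rho\|_\rho^2\le(b^2\delta)^{1-2r}(b^2/t)^{2r}=b^2,$$
so all these distributions belong to $\mathcal P_r$.

Draw the pairs $(\theta_i,s_i)$ independently and uniformly. Fix $i$, the seed and all other pairs. Varying $\theta_i$ moves mass from $z_0$ to $z_i$, so Lemma 4 applies with $Z_j=h_j(z_i)/b$. Since $2b\le\sigma$,
$$|[bZ]_\sigma-bs_i|\ge b\min\{|Z-s_i|,1\}.$$
For at least one of the $2D$ possible pairs, the expected squared error at $z_i$ is therefore at least $b^2/400$. The mass of $z_i$ is at least $a/D$. Summing over $i$, the Bayes risk is at least
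$$k\cdot\frac1{2D}\cdot\frac aD\cdot\frac{b^2}{400}\gtrsim\frac{\delta}{\log^4(em)}.\qquad∎$$

**Remark 2 (Bounded densities).** In the spline model, the last construction does not need atoms. Spread the mass of $z_0$ uniformly over $[1/2,1]$. Divide $[0,1/2]$ into $k$ equal cells, and spread the mass of $z_i$ over the central interval of length $a$ in cell $i$.

Let $f_\rho=b\sum_is_i\chi_i$, where $\chi_i$ is a fixed smooth bump rescaled to cell $i$ and equal to one on its middle half. Then $\|f_\rho\|_{\mathcal H}^2\lesssim b^2k^q\lesssim b^2/t$. Reduce $b$ by a constant factor and apply Lemma 4 at each point of each interval. This gives the same lower bound, with input densities at most 2.

**Proof of Corollary 1.** Sufficiency follows from Theorem 1. For necessity, Theorem 2 gives $\delta_{n^*}\le A\varepsilon_N$ with $1\le A\lesssim\log^4(em)$. Hence
$$n^*A\varepsilon_N\ge n^*\delta_{n^*}\ge\overline{\mathcal N}\big((A\varepsilon_N)^{1/(2r)-1}\big)\ge A^{1-1/(2r)}\,\overline{\mathcal N}(\lambda^{1-2r}).$$
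This says that $n^*\ge A^{-1/(2r)}n_c$. The formula for $m_{\max}=N/n_c$ uses $N=\lambda^{-2r}\overline{\mathcal N}(\lambda)$. ∎

**Proof of Corollary 2.** Sufficiency follows from Theorem 1 with $\lambda=N^{-1/(2r+\gamma)}$.

For necessity, we check that the distributions constructed for the term $\delta=\delta_{n^*}$ belong to $\mathcal P_{r,\gamma}$. Subadditivity and (1) give $\mathcal N(s)\le1+\min\{k,\overline{\mathcal N}(s/\delta)\}$. Let $s\le1$.

- If $s^{2r}\ge\delta$, then $\overline{\mathcal N}(s/\delta)\le\overline{\mathcal N}(s^{1-2r})$.
- If $s^{2r}<\delta$, then $k\le\overline{\mathcal N}(\delta^{1/(2r)-1})\le\overline{\mathcal N}(s^{1-2r})$.

In both cases $\mathcal N(s)\lesssim s^{-\beta(1-2r)}\le s^{-\gamma}$. For $s>1$, use $\mathcal N(s)\le\kappa^2/s$.

The lower bound $\delta_{n^*}/\log^4(em)$ therefore holds on $\mathcal P_{r,\gamma}$. Substituting $\delta_{n^*}\asymp(n^*)^{-2r/(2r+\beta(1-2r))}$ completes the proof. ∎

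**Proof of Proposition 1.** Fix $z\in(0,1)$ with $\Lambda_q'(z)\ne0$, and put $h=(n^*)^{-1/2}$. Since $q>3$, the map $x\mapsto\psi(x,\cdot)$ is differentiable in $L^2(\pi)$. The functions $\psi(0,\cdot)$, $\partial_x\psi(0,\cdot)$ and $\psi(z,\cdot)$ are linearly independent, as their Fourier coefficients show. Their Gram matrix $\Gamma$ has $\Gamma_{12}=0$ and $\Gamma_{23}\ne0$.

Let $\phi_h=(\phi(h)-\phi(0))/h$. As $M\to\infty$ and $h\to0$, the Gram matrix of $\phi(0),\phi_h,\phi(z)$ converges to $\Gamma$ in probability. For large $M$ and $n^*$, the following therefore hold with probability at least $1/2$, for a constant $C\ge1$:

1. Some $v_0$ with $|v_0|\le C/h$ has $\psi_{v_0}(h)=1$ and $\psi_{v_0}(0)=\psi_{v_0}(z)=0$.
2. The component $\xi=\phi(z)-c_0\phi(0)-c_1\phi_h$ of $\phi(z)$ orthogonal to $\phi(0)$ and $\phi(h)$ has $|c_0|,|c_1|,|c_1|^{-1}\le C$.

Give $z$ mass $\eta h^2$, where $\eta=1/(2C^2\kappa)$. Split the remaining mass equally between $0$ and $h$. Let $y=b$ at $h$ and $y=0$ elsewhere. Since $\Gamma$ is nonsingular, these values have an interpolant of $\mathcal H$-norm $O(b/h)$. By (3), $\rho\in\mathcal P_r$ for $b=ch^{2r}$ with $c$ small.

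Fix features satisfying 1 and 2, and define
$$\mathcal L(f)=hf(z)-hc_0f(0)-c_1\big(f(h)-f(0)\big).$$
Then $|\mathcal L(f)|\lesssim\|f\|_\rho$, $\ |\mathcal L(f_\rho)|\ge b/C$, and $\mathcal L(\psi_v)=h\langle v,\xi\rangle$.

Comparing $\mathcal J_j(\widetilde w_j)$ with $\mathcal J_j(bv_0)$ gives $|\widetilde w_j|\le Cb/h$. Moreover, $\widetilde w_j$ lies in the span of the local feature vectors. It is therefore orthogonal to $\xi$ unless machine $j$ observes $z$, which has probability at most $\eta$.

Given the features, $\mathbb E\widehat w=\mathbb E\widetilde w_1$, and $|\xi|\le\kappa$. Hence $|\mathcal L(\mathbb E\widehat f)|\le C\kappa\eta b=b/(2C)$. It follows that $\|\mathbb E\widehat f-f_\rho\|_\rho\gtrsim b$. Jensen's inequality gives expected risk $\gtrsim b^2\asymp(n^*)^{-2r}$. ∎

### A.6 Auxiliary Inequalities

**Proposition 2 (Operator Bernstein inequality [22, Theorem 7.7.1], [23]).** Let $A_1,\dots,A_k$ be i.i.d. positive operators on a separable Hilbert space. Suppose that $\mathbb EA_1\preceq\bar A$, that $\operatorname{Tr}\bar A\le\kappa^2$, and that $A_1\preceq H(\bar A+\lambda)$ almost surely. Then, with probability at least $1-8(1+\kappa^2/\lambda)e^{-k/(10H)}$,
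$$-\tfrac12(\bar A+\lambda)\preceq\frac1k\sum_iA_i-\mathbb EA_1\preceq\tfrac12(\bar A+\lambda).$$

This is the intrinsic-dimension inequality at deviation $k/2$, applied after conjugation by $(\bar A+\lambda)^{-1/2}$. The centered summands have norm at most $H$. Their total variance is dominated by an operator of norm $kH$ and trace at most $kH(1+\kappa^2/\lambda)$. For $k<6H$ the statement is vacuous.

**Proposition 3 (Restricted invertibility [16, Theorem 2], with $\epsilon=1/2$).** Let $A$ be a nonzero matrix with $p$ columns. There is a set $S$ of at least $\lfloor\|A\|_F^2/(4\|A\|^2)\rfloor$ columns such that
$$\|A_Sc\|^2\ge\frac{\|A\|_F^2}{4p}|c|^2\qquad\text{for all }c\in\mathbb R^S .$$
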